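# Exact Learning Curves for Active Learning with Any Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic learning curves of Bayesian active learning in single-index models with Gaussian inputs. The target may have *any* prior, and the learner may use *any* adaptive strategy to choose among a fixed number of fresh candidates per label. We show that every learning curve obeys one conservation law, in which the prior appears only through its error in Gaussian denoising. The law gives the optimal error over all strategies. For noisy halfspaces, it shows that margin sampling is optimal up to a factor $1+o(1)$ in labels and an additive $o(1)$ in error, uniformly over priors and dimensions. It also gives the exact curves of Query by Committee and Thompson sampling, and proves the decay rate for Query by Committee that Seung, Opper and Sompolinsky predicted in 1992.

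## 1 Introduction

An active learner tries to save labels by choosing which examples to have labeled. For passive learning in high dimensions, the Bayes-optimal error is known exactly in many models (Barbier et al., 2019). For active learning, exact predictions are more than thirty years old (Seung et al., 1992), but the general guarantees for Bayesian learners lose constant or logarithmic factors.

We study the following model. A target $\theta$ is drawn from a prior on the unit sphere of $\mathbb R^d$. An input $a$ receives a label $y$ from a finite set $\mathcal Y$ with probability

$$w_y(\theta\cdot a).$$

The *channel* $w$ is measurable. We assume that $c_y:=\mathbb E[Uw_y(U)]\neq0$ for some $y$, where $U\sim\mathcal N(0,1)$. Halfspaces, logistic regression and quantized linear regression all qualify.

In each round, an *$M$-candidate strategy* sees $M$ fresh inputs from $\mathcal N(0,I_d)$ and obtains the label of one. Let $m_t$ be the posterior mean after $t$ labels. The posterior squared error is

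$$e(t)=1-\|m_t\|^2,$$

and we write $\mathrm{Risk}(t)=\mathbb E\,e(t)$.

The proofs for passive learning do not carry over. They use concentration of the free energy, which comes from independence of the examples and regularity of the prior. Under adaptive selection each example depends on all earlier labels. The free energy need not concentrate at all, since a strategy can let its first label decide how it behaves afterwards.

We therefore ask two questions. For a given prior and strategy, what is the learning curve? And what is the best curve that any strategy can achieve for that prior?

### 1.1 Contributions

Both answers follow from one law. It involves a *potential* $\Psi$ determined by the prior and a *gain* $K$ determined by the channel, both defined below.

**Theorem 1.1** (Conservation law, informal). *Fix the channel and $M$. Take any sequence of priors, in any dimensions, and any $M$-candidate strategies. Measure time in units of $n$ labels and let $n\to\infty$. With probability tending to one, the run is close to a path of errors $e_\tau$ and margin laws $\rho_\tau$ such that, for all $\tau\ge0$,*

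$$A_\tau(x):=\int_0^\tau K(e_u,\rho_u;x)\,du\le\Psi(x)\ \text{ for all }x\in[0,1],\qquad e_\tau=\min\{x:A_\tau(x)=\Psi(x)\}.\tag{1}$$

Thus each error level $x$ has a price $\Psi(x)$, and each label pays $K/n$ toward it. The current error is the lowest level that has been paid in full. This remains true at first-order phase transitions, where the error jumps. Theorem 3.6 is the precise statement.

**Contribution 1: Separating the prior from the strategy.** Let $Z_s=s\theta+B_s$, where $B$ is an independent Brownian motion in $\mathbb R^d$.

**Definition 1.2.** A sequence of priors, indexed by $n$, has *profile* $\operatorname{mmse}$ if $1-\|\mathbb E[\theta\mid Z_{\sigma n}]\|^2\to\operatorname{mmse}(\sigma)$ in probability for almost every $\sigma>0$. The *potential* of a profile is

$$\Psi(x)=\frac12\int_0^\infty(\operatorname{mmse}(\sigma)-x)_+\,d\sigma\in[0,\infty].$$

The uniform prior with $d=n$ has $\Psi(x)=\frac12(\log\frac1x-1+x)$. Theorem 1.1 does not assume that a profile exists. In general, $\Psi$ is computed from the denoising errors along the realized path $Z$.

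The strategy enters through a distribution on the line. Let $b_t=m_t/\|m_t\|$, or a fixed unit vector if $m_t=0$. The *margin law* $\rho(t)$ is the conditional law of $b_t\cdot a_t$ given the past, where $a_t$ is the next selected input.

**Definition 1.3.** Let $p(v,x)=\mathbb E\,w(v+\sqrt x\,U)$, a distribution on $\mathcal Y$. For $x\le e$, draw independent $X\sim\rho$ and $W\sim\mathcal N(0,1)$, and put $V=\sqrt{1-e}\,X$. The *gain* is

$$K(e,\rho;x)=\mathbb E\,\mathrm{KL}\big(p(V+\sqrt{e-x}\,W,x)\,\big\|\,p(V,e)\big).$$

For $x>e$ the gain is zero. A *trajectory* is a measurable path $(e_\tau,\rho_\tau)$ satisfying (1), in which the $\rho_\tau$ have uniformly bounded densities with respect to $\mathcal N(0,1)$.

**Contribution 2: The optimal learning curve.** Let $\mathcal P_M$ be the set of laws obtained by selecting one of $M$ independent standard normals with a randomized rule. Let $e^*(\tau)$ be the infimum of $e_\tau$ over trajectories whose margin laws lie in $\mathcal P_M$. This is a deterministic control problem in which the dimension does not appear.

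**Theorem 1.4** (Optimal risk). *Suppose the priors have a profile. At every continuity point $\tau>0$ of $e^*$,*

$$\lim_{n\to\infty}\ \inf_{M\text{-candidate strategies}}\mathrm{Risk}(\lfloor\tau n\rfloor)=e^*(\tau).$$

**Contribution 3: One strategy that is optimal for all priors.** *Margin sampling* selects the candidate that minimizes $|b_t\cdot a|$. A *noisy halfspace* has label $\operatorname{sign}(\theta\cdot a+\varsigma U)$, flipped with probability $\eta<1/2$. Both $\varsigma=0$ and $\eta=0$ are allowed.

**Theorem 1.5** (Instance optimality). *Fix a noisy halfspace channel, $M$, and $\delta>0$. There is $n_0$ such that for all $n\ge n_0$, all dimensions, all priors and all $M$-candidate strategies $S$,*

$$\mathrm{Risk}_{\rm margin}(\lceil(1+\delta)n\rceil)\le\mathrm{Risk}_S(n)+\delta .$$

**Contribution 4: Exact curves for strategies that sample the posterior.** Query by Committee (QBC) reads a stream of inputs. For each input it draws two hypotheses from the posterior, and it requests the label if they disagree. We find its learning curve for every prior with a profile, and likewise the regret of Thompson sampling (Theorem 5.2). The classical case is the following.

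**Theorem 1.6** (Query by Committee). *Consider noiseless halfspaces with the uniform prior. For all but countably many $\tau$, the Bayes test error after $\tau d$ labels of QBC converges as $d\to\infty$ to a limit $\epsilon(\tau)$ determined by (1). Moreover,*

$$\lim_{\tau\to\infty}\frac1\tau\log\frac1{\epsilon(\tau)}=I_\infty:=\sqrt\pi\int_{\mathbb R}\Phi(z)\Phi(-z)\,h_2(\Phi(z))\,dz\approx0.52,$$

*where $\Phi$ is the normal distribution function and $h_2$ is the binary entropy in nats.*

### 1.2 Related Work

Example selection for the perceptron was studied with physics methods by Kinzel and Ruján (1990) and Seung et al. (1992). The latter introduced QBC. Using the replica method, they predicted that its error decays exponentially, at a rate equal to the limiting information gain per label. Freund et al. (1997), whose form of the algorithm we use, proved exponential decay with non-sharp constants. Cui et al. (2020) gave replica predictions for selection from a fixed pool.

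Rigorous exact asymptotics are known for empirical risk minimization after one stage of selection (Kolossov et al., 2024; Cui and Lu, 2026). Cui et al. (2026) study selection schedules for online learners. We instead treat the Bayes estimator under arbitrary sequential selection.

For general priors and finite pools, greedy selection is optimal up to logarithmic factors (Dasgupta, 2004; Golovin and Krause, 2011). Margin rules (Tong and Koller, 2001) attain the optimal order of labels for halfspaces under log-concave inputs (Balcan and Long, 2013). Theorem 1.5 uses Gaussian candidates to obtain a factor $1+o(1)$ for each prior.

For passive learning with product priors, the replica formula was proved by Reeves and Pfister (2016) and Barbier et al. (2016, 2019). Xu et al. (2025) treat rotationally invariant matrix priors. Reeves (2017) postulated a formula for general priors, and our $\Psi$ is the Legendre transform that he uses.

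The proof draws on several known ideas. Side information decorrelates a posterior (Montanari, 2008; Eldan, 2020). Projections of a weakly correlated vector are nearly Gaussian (Sudakov, 1978; Diaconis and Freedman, 1984), a fact that Reeves and Pfister apply to posteriors. Mourrat (2021) related inference problems to Hamilton–Jacobi equations. Our main step is to derive such an equation *along a single run*, with a random Hamiltonian chosen by the strategy. This removes the need for concentration of the free energy. The form of (1), an inequality together with a balance, resembles the energetic solutions of Mielke and Theil (2004).

## 2 Background and Notation

We write $\gamma$ for the standard Gaussian measure in any dimension, and $U,W$ for independent standard normals. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $H$ is Shannon entropy. We discard labels for which $w_y=0$ almost everywhere.

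**Strategies.** Let $\mathcal H_t$ be everything the learner knows after $t$ labels, including its own random choices. A general strategy draws $a_t$ from an $\mathcal H_t$-measurable law $\nu_t$. Its randomness is conditionally independent of $(\theta,B)$ given $\mathcal H_t$. An $M$-candidate strategy satisfies

$$\gamma(E)^M\le\nu_t(E)\le M\gamma(E)\quad\text{for every measurable }E.\tag{2}$$

The process $e(t)$ is a supermartingale, so $\mathrm{Risk}$ is nonincreasing.

**An observer.** The analysis uses an observer who sees $\mathcal H_t$ and the path $Z$ up to time $s$. The learner never sees $Z$. Let $m(t,s)$, $C(t,s)$ and $e(t,s)=1-\|m(t,s)\|^2$ be the observer's posterior mean, covariance and error. Let $P^{t,s}_a$ be the observer's predictive distribution for the label of $a$. The learner is the case $s=0$. In rescaled variables,

$$e^n(\tau,\sigma)=e(\lfloor\tau n\rfloor,\sigma n),\qquad\rho^n_\tau=\rho(\lfloor\tau n\rfloor).$$

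We use two standard filtering identities (Liptser and Shiryaev, 2001; see Venkat and Weissman, 2012, for the second). First, for fixed $t$ we have $dm=C\,d\widetilde B$, where $\widetilde B$ is the innovation Brownian motion. Since $\|m\|\le1$,

$$\int_0^\infty\mathbb E\|C(t,s)\|_F^2\,ds\le1.\tag{3}$$

Second, writing $q$ for the conditional densities of $Z_s$,

$$\log\frac{q(Z_s\mid\theta)}{q(Z_s\mid\mathcal H_t)}=\frac12\int_0^s\|\theta-m(t,v)\|^2dv+\int_0^s(\theta-m(t,v))\cdot dB_v.\tag{4}$$

We also need an elementary estimate. Let $(m,C,e)$ describe a posterior, and let $(m',e')$ describe the posterior after any further observation. The case $m'=\theta$, $e'=0$ is allowed. Under the first posterior, $\Delta=m'-m$ is centered with covariance at most $C$. Since $\|\Delta\|^2=e-e'-2\Delta\cdot m$,

$$\mathbb E(e'-e)_+\le\mathbb E\big|\|\Delta\|^2-(e-e')\big|\le2\,\mathbb E\|C\|^{1/2}.\tag{5}$$

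## 3 The Conservation Law

The proofs for this section are in Appendix A.

### 3.1 One Label

We first ask how much better the observer predicts one label than the learner does. The answer will be $K(e(t),\rho(t);e(t,s))$. The gain is an integral of Fisher information. For $0<r\le e$ and $X\sim\rho$, define

$$J(v,r)=\sum_y\frac{(\partial_vp_y(v,r))^2}{p_y(v,r)},\qquad\kappa(e,\rho;r)=\frac12\,\mathbb E\,J\big(\sqrt{1-e}\,X+\sqrt{e-r}\,W,\,r\big).$$

**Lemma 3.1.** *Let $\rho\le M\gamma$ and $\varepsilon>0$.*

*(a) $K(e,\rho;x)=\int k_{e,x}\,d\rho$, where $0\le k_{e,x}\le\log|\mathcal Y|$ and $(e,x)\mapsto k_{e,x}$ is continuous from $[0,1]^2$ to $L^1(\gamma)$.*

*(b) $J$, $\partial_vJ$ and $\partial_v^2J$ are bounded on $\mathbb R\times[\varepsilon,1]$.*

*(c) For $x\le e$ we have $K(e,\rho;x)=\int_x^e\kappa(e,\rho;r)\,dr$. Here $\kappa$ is nonincreasing in $r$ and at most $1/(2r)$. In particular, $K$ is convex and nonincreasing in $x\in[0,1]$.*

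*(d) There is $c=c(w,M,\varepsilon)>0$ such that $\kappa(e,\rho;r)\ge c$ whenever $e\ge\varepsilon$.*

The prediction of a label is simple when the posterior covariance has small operator norm. For the observer, (3) gives this at most values of $s$. For the learner, it has to come from the labels themselves.

Call a sequence of strategies *regular* if $\nu_t\le M\gamma$ for a constant $M$, and $\frac1n\sum_{t<Tn}\mathbb E\|C(t,0)\|\to0$ for every $T$.

**Lemma 3.2.** *Every $M$-candidate strategy satisfies $\sum_{t\ge0}\mathbb E\|C(t,0)\|_F^{2M}\le(\max_y|c_y|)^{-2M}$. Hence every sequence of such strategies is regular.*

**Lemma 3.3.** *There is a bounded function $\omega$, depending only on $w$ and tending to $0$ at $0$, with the following property. If $\theta$ has any law on a unit sphere, with mean $m$ and covariance $C$, then*

$$\int\big\|\mathbb E\,w(\theta\cdot a)-p(m\cdot a,1-\|m\|^2)\big\|_1\,\gamma(da)\le\omega(\|C\|).$$

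### 3.2 From One Label to the Whole Run

Consider the log-likelihood ratio $\log\frac{q(Z_s\mid\mathcal H_t)}{q(Z_s)}$. It can be computed by revealing $Z$ gradually, or by revealing the labels one at a time. Each computation gives a drift plus a martingale of lower order. The two drifts must therefore agree on the realized run, whatever the strategy does.

**Lemma 3.4** (Balance). *For any priors, any regular strategies and any $T$,*

$$\mathbb E\int_0^T\!\!\int_0^T\left|\frac12\int_0^\sigma\big(e^n(0,v)-e^n(\tau,v)\big)dv-\int_0^\tau K\big(e^n(u,0),\rho^n_u;e^n(u,\sigma)\big)du\right|d\sigma\,d\tau\to0.$$

In the limit, this is a Hamilton–Jacobi equation for the function $R$ obtained by integrating half the observer's error in $\sigma$. By (5), $R$ is concave in $\sigma$. That is enough to identify it with the formula of Hopf (1965).

**Lemma 3.5.** *Let $(e_\tau,\rho_\tau)$ be a measurable path with $\rho_\tau\le M\gamma$, and write $K_\tau=K(e_\tau,\rho_\tau;\cdot)$. Let $R$ be Lipschitz on $[0,\infty)^2$ and concave in $\sigma$, with slopes in $[0,\frac12]$. Suppose that $R(0,\sigma)=\frac12\int_0^\sigma\operatorname{mmse}$, and that $\partial_\tau R+K_\tau(2\partial_\sigma R)=0$ almost everywhere. Then*

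$$R(\tau,\sigma)=\min_{x\in[0,1]}\Big\{\frac{\sigma x}2+\Psi(x)-A_\tau(x)\Big\}.$$

The value and the slope of this formula at $\sigma=0$ give the two parts of (1).

**Theorem 3.6.** *Take any sequence of priors and regular strategies. There are events $\Omega_n$ with $\Pr[\Omega_n]\to1$ such that, for any choice of outcomes in $\Omega_n$, every subsequence has a further subsequence along which:*

1. *$e^n(0,\cdot)$ converges in $L^1_{\rm loc}$ to a nonincreasing function $\operatorname{mmse}$;*
2. *$e^n(\cdot,0)$ converges in $L^1_{\rm loc}$ to a function $\tau\mapsto e_\tau$;*
3. *the densities $d\rho^n_\tau/d\gamma$ converge weak-$*$ on $[0,\infty)\times\mathbb R$ to densities $d\rho_\tau/d\gamma$;*
4. *$(e_\tau,\rho_\tau)$ is a trajectory for the potential of $\operatorname{mmse}$.*

*If the priors have a profile, then $\operatorname{mmse}$ is that profile. For $M$-candidate strategies, $\rho_\tau\in\mathcal P_M$.*

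We call these paths the *limit trajectories* of the strategies.

**Passive learning.** If $\rho_\tau=\gamma$, then $K(e,\gamma;x)=(j(e)-j(x))_+$, where $j(x)=\mathbb E\,H(p(\sqrt{1-x}\,U,x))$. Equation (1) then implies that $e_\tau$ minimizes $\Psi(x)+\tau j(x)$. This is the usual replica formula.

**Test error.** Let $g(e)=1-\mathbb E\max_yp_y(\sqrt{1-e}\,U,e)$, a continuous nondecreasing function. By Lemma 3.3 and regularity, the Bayes classification error on a fresh input is $\mathbb E\,g(e(t))+o(1)$ on average over $t$. This error is also nonincreasing in $t$. The proofs below therefore apply to it as well, with $e$ replaced by $g(e)$. For noiseless halfspaces, $g(e)=\frac1\pi\arcsin\sqrt e$.

## 4 Optimal Strategies

Theorem 3.6 shows that no strategy beats the best trajectory. It remains to show that trajectories can be achieved. The tool is a comparison principle: a learner with a small head start, whose labels are at least as informative while it is ahead, stays ahead.

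**Lemma 4.1.** *Let $(e_\tau,\rho_\tau)$ and $(e^\circ_\tau,\rho^\circ_\tau)$ be trajectories for the same potential, and let $\delta>0$. Suppose that for almost every $u$ with $e_{u+\delta}\le e^\circ_u$,*

$$\kappa(e_{u+\delta},\rho_{u+\delta};r)\ge\kappa(e^\circ_u,\rho^\circ_u;r)\quad\text{for all }0<r\le e_{u+\delta}.$$

*Then $e_{u+\delta}\le e^\circ_u$ for all $u\ge0$.*

A learner that is ahead can imitate a given trajectory by adding noise to its margins, and this gives Theorem 1.4. For noisy halfspaces, small margins maximize $\kappa$ at every level $r$ simultaneously, and this gives Theorem 1.5. The proofs are in Appendix B.

## 5 Strategies That Sample the Posterior

For many strategies, the margin law is asymptotically a function $\varrho(e)$ of the current error. We call $\varrho$ a *rule*. It is *tame* if, on each interval $[\varepsilon,1]$, the densities $d\varrho(e)/d\gamma$ are uniformly bounded and $\varrho(e)$ is a Lipschitz function of $\sqrt{1-e}$ in Wasserstein-1 distance. A trajectory *follows $\varrho$ above $\varepsilon$* if $\rho_\tau=\varrho(e_\tau)$ for almost every $\tau$ with $e_\tau>\varepsilon$.

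**Lemma 5.1.** *Fix a potential and $\varepsilon>0$. All trajectories that follow a given tame rule above $\varepsilon$ have the same function $\tau\mapsto\max(e_\tau,\varepsilon)$.*

When such trajectories exist for every $\varepsilon$, letting $\varepsilon\downarrow0$ defines the *curve* $\bar e_\tau$ of the rule. For as long as it is positive, it is the unique solution of (1) with $\rho_\tau=\varrho(\bar e_\tau)$.

Our second example is a contextual bandit. The $M$ candidates are arms, the label is a reward in $\{0,1\}$, and $w_1$ is nondecreasing. *Thompson sampling* draws $\theta'$ from the posterior and plays the arm maximizing $\theta'\cdot a$. Let $X_{\max}$ be the maximum of $M$ independent standard normals.

**Theorem 5.2.** *Suppose the priors have a profile. For each strategy below, the curve $\bar e$ of the stated rule exists, and $\mathrm{Risk}(\lfloor\tau n\rfloor)\to\bar e_\tau$ at every continuity point $\tau>0$.*

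*(a) For QBC with noiseless halfspaces,*

$$\varrho(e)(dz)\propto\Phi(\lambda z)\Phi(-\lambda z)\,\gamma(dz),\qquad\lambda=\sqrt{(1-e)/e}.$$

*(b) For Thompson sampling, $\varrho(e)$ is the law of $\sqrt{1-e}\,X_{\max}+\sqrt e\,W$. The Bayesian regret over $\tau n$ rounds is*

$$n\int_0^\tau\big(\mu(1)-\mu(1-\bar e_u)\big)\,du+o(n),\qquad\mu(\alpha)=\mathbb E\,w_1\big(\alpha X_{\max}+\sqrt{1-\alpha^2}\,W\big).$$

The proofs, including that of Theorem 1.6, are in Appendix C.

## 6 Conclusion

Adaptive selection destroys the independence on which replica formulas are usually proved. A balance between two ways of revealing information survives on each run, and it determines the learning curve. This yields the optimal curve, the optimality of margin sampling for all priors, and the curves of QBC and Thompson sampling.

The results concern one index, finitely many labels, and channels with a nonzero first Hermite coefficient. They give no convergence rate, and they do not address the cost of computing the posterior. Selection from a single reused pool remains open, because a candidate that was rejected earlier is no longer Gaussian given the past.

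## Appendix A: Conservation Law Proofs

Several proofs approximate $w$ by the channel $\tilde w(v)=\mathbb E\,w(\sqrt{1-\xi}\,v+\sqrt\xi\,U)$. This channel is Lipschitz, and $\mathbb E\|w(U)-\tilde w(U)\|_1\to0$ as $\xi\downarrow0$. The replacement is made only inside formulas. Posteriors and strategies are never changed.

### A.1 Proof of Lemma 3.1

Put $h(v,x)=H(p(v,x))$.

(a) For $x\le e$ we have $\mathbb E\,p(v+\sqrt{e-x}\,W,x)=p(v,e)$. Therefore

$$k_{e,x}(z)=h(\sqrt{1-e}\,z,e)-\mathbb E\,h(\sqrt{1-e}\,z+\sqrt{e-x}\,W,x)\in[0,\log|\mathcal Y|].\tag{6}$$

For a Lipschitz channel, this is pointwise continuous in $(e,x)$ and vanishes at $x=e$. When $z\sim\gamma$, the argument of $w$ in each term is standard normal. Since $H$ is uniformly continuous, replacing $w$ by $\tilde w$ changes $k_{e,x}$ in $L^1(\gamma)$ by an amount that tends to zero uniformly in $(e,x)$.

(b) We have $\partial_v^jp_y=r^{-j/2}\,\mathbb E[w_y(v+\sqrt r\,U)\mathrm{He}_j(U)]$, where $\mathrm{He}_j$ is the Hermite polynomial. Hölder's inequality gives $|\partial_v^jp_y|\le C_{j,\varepsilon}\,p_y^{3/4}$ for $r\ge\varepsilon$. Each term of $J$, $\partial_vJ$ and $\partial_v^2J$ is a product of $l\le4$ such derivatives divided by $p_y^{l-1}$. It is therefore $O(p_y^{1-l/4})=O(1)$.

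(c) The heat equation $\partial_rp=\frac12\partial_v^2p$ gives $\partial_rh-\frac12\partial_v^2h=\frac12J$. Differentiating (6) yields $\partial_xK=-\kappa$ for $0<x<e$, and part (a) covers the endpoints.

Fisher information is convex under mixtures, so $J(v,r')\le\mathbb E\,J(v+\sqrt{r'-r}\,W,r)$ for $r<r'$. Hence $\kappa$ is nonincreasing. Data processing from the family $\mathcal N(v,r)$ gives $J(v,r)\le1/r$.

(d) By (c), it suffices to bound $\mathbb E_{X\sim\rho}J(\sqrt{1-e}\,X,e)$ from below. This is continuous on the compact set $[\varepsilon,1]\times\{\rho\le M\gamma\}$, so it suffices to show that it is positive.

Choose $y$ with $c_y\ne0$. At $e=1$, positivity follows from $\partial_vp_y(0,1)=c_y$. For $e<1$, the function $p_y(\cdot,e)$ is analytic. It is nonconstant, because its Gaussian smoothing $p_y(\cdot,1)$ is nonconstant. Thus $J(\cdot,e)$ has only isolated zeros, while $\rho$ has a density. ∎

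### A.2 Proof of Lemma 3.2

Condition on $\mathcal H_t$. Write $C=C(t,0)$ and $\beta_y(a)=\mathbb E[(\theta-m_t)w_y(\theta\cdot a)]$. Observing label $y$ at $a$ moves the posterior mean by $\beta_y(a)/P^{t,0}_a(y)$. Hence

$$\mathbb E\big[\|m_{t+1}-m_t\|^2\mid\mathcal H_t\big]=\int\sum_y\frac{\|\beta_y(a)\|^2}{P_a^{t,0}(y)}\,\nu_t(da).\tag{7}$$

Since $\int w_y(\theta\cdot a)\,a\,\gamma(da)=c_y\theta$, Bessel's inequality gives

$$\int\|\beta_y\|^2d\gamma\ge\Big\|\int\beta_y(a)\,a^\top\gamma(da)\Big\|_F^2=c_y^2\|C\|_F^2.\tag{8}$$

The function $f=\|\beta_y\|^2$ takes values in $[0,1]$. By (2) and Jensen's inequality,

$$\int f\,d\nu_t\ge\int_0^1\gamma(f>u)^M\,du\ge\Big(\int f\,d\gamma\Big)^M.$$

So (7) is at least $(c_y^2\|C\|_F^2)^M$ for every $y$. Finally, $\sum_t\mathbb E\|m_{t+1}-m_t\|^2\le1$, since $m_t$ is a martingale in the unit ball. ∎

### A.3 Proof of Lemma 3.3

The following estimate is used both here and in A.4.

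**Lemma A.1.** *Let $b$ be a unit vector and $\Delta$ a centered random vector with covariance $\Sigma$. Let $\psi_\Delta(z,u)$ be jointly measurable, bounded by $1$, and $1$-Lipschitz in $u$. Put*

$$F_\Delta(a)=\psi_\Delta(b\cdot a,\Delta\cdot a)-\mathbb E_W\,\psi_\Delta(b\cdot a,\|\Delta\|W).$$

*Then $\|\mathbb E[\zeta(\Delta)F_\Delta]\|_{L^2(\gamma)}\le3\|\Sigma\|^{1/4}$ for every measurable $\zeta$ with $|\zeta|\le1$.*

*Proof.* By adding coordinates, assume $d\ge3$. Let $\Delta'$ be an independent copy of $\Delta$. Gram–Schmidt gives orthonormal vectors $b,b_1,b_2$, with $b_1$ depending only on $\Delta$, such that

$$\Delta=\alpha b+\beta b_1,\qquad\Delta'=\alpha'b+\alpha''b_1+\beta'b_2,\qquad\beta,\beta'\ge0.$$

Each of $\alpha,\alpha',\alpha''$ has second moment at most $\|\Sigma\|$.

Replace $\Delta\cdot a$ by $\|\Delta\|\,b_1\cdot a$ in $F_\Delta$, and replace $\Delta'\cdot a$ by $\|\Delta'\|\,b_2\cdot a$ in $F_{\Delta'}$. In $L^2(\gamma)$, the two functions move by at most $\sqrt2|\alpha|$ and $\sqrt{2(\alpha'^2+\alpha''^2)}$. The new functions are centered and independent given $b\cdot a$, so they are orthogonal. All four functions are bounded by $2$. Therefore

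$$\|\mathbb E[\zeta F_\Delta]\|_{L^2(\gamma)}^2\le\mathbb E|\langle F_\Delta,F_{\Delta'}\rangle|\le(2\sqrt2+4)\|\Sigma\|^{1/2}.\qquad∎$$

To prove Lemma 3.3, first let $w$ be Lipschitz. Apply Lemma A.1 with $m=\|m\|b$, $\Delta=\theta-m$, $\zeta=1$, and $\psi$ a constant multiple of $w_y(\|m\|z+u)$. It shows that $\mathbb E\,w(\theta\cdot a)$ is within $O(\|C\|^{1/4})$ of $\mathbb E\,p(m\cdot a,\|\theta-m\|^2)$ in $L^2(\gamma)$.

The function $p$ is $\frac12$-Hölder in its second argument. By (5), replacing $\|\theta-m\|^2$ by $1-\|m\|^2$ costs another $O(\|C\|^{1/4})$.

For general $w$, passing to $\tilde w$ changes each of the two terms in the lemma by at most $\mathbb E\|w(U)-\tilde w(U)\|_1$ in $L^1(\gamma)$. Optimizing over $\xi$ gives $\omega$. ∎

### A.4 Proof of Lemma 3.4

Call a quantity indexed by $(i,s)$ *negligible* if its expected absolute value, averaged over $i<Tn$ and $s\in[0,Tn]$, tends to zero. By regularity and (3), all positive powers of $\|C(i,0)\|$ and $\|C(i,s)\|$ are negligible.

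**Step 1: two expansions.** The learner's choices are conditionally independent of $Z$ given the past. Their probabilities therefore cancel in Bayes' rule, and

$$\log\frac{q(Z_s\mid\mathcal H_t)}{q(Z_s)}=\sum_{i<t}\log\frac{P^{i,s}_{a_i}(y_i)}{P^{i,0}_{a_i}(y_i)}.\tag{9}$$

The left side is (4) at time $0$ minus (4) at time $t$. Each stochastic integral has $L^2$ norm at most $\sqrt s$. By (3) and (5), replacing $\|\theta-m\|^2$ by $e$ in the other integrals costs $o(n)$ in $L^1$. Thus, uniformly in $t$ and $s\le Tn$, the left side of (9) equals

$$\frac12\int_0^s\big(e(0,v)-e(t,v)\big)\,dv+o(n)\quad\text{in }L^1.$$

**Step 2: removing the martingale.** Fix $\eta\in(0,1)$ and let $\ell(u)=\log\max(u,\eta)$. If a label $y$ has law $P$, then

$$\mathbb E|\log P(y)-\ell(P(y))|\le|\mathcal Y|\eta.\tag{10}$$

Given $a_i$, the label $y_i$ has law $P^{i,s}_{a_i}$ for the observer and law $P^{i,0}_{a_i}$ for the learner. So replacing both logarithms in a summand of (9) by $\ell$ costs at most $2|\mathcal Y|\eta$ in $L^1$.

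The new summands are bounded and adapted to the observer's filtration for fixed $s$. Their sum is within $O_\eta(\sqrt n)$ in $L^2$ of the sum of their conditional means,

$$D_{i,s}=\int\Lambda(P^{i,s}_a,P^{i,0}_a)\,\nu_i(da),\qquad\Lambda(P',P)=\sum_yP'(y)\big(\ell(P'(y))-\ell(P(y))\big).$$

The function $\Lambda$ is bounded and Lipschitz.

**Step 3: evaluating the drift.** Abbreviate $m=m(i,0)$, $e=e(i,0)$, $e'=e(i,s)$, $\Delta=m(i,s)-m$ and $x=\min(e,e')$. Let $V=\sqrt{1-e}\,X$ with $X\sim\rho(i)$. We claim that $D_{i,s}$ differs negligibly from

$$D'_{i,s}=\mathbb E_{X,W}\,\Lambda\big(p(V+\sqrt{e-x}\,W,x),\,p(V,e)\big).$$

Replacing $w$ by $\tilde w$ moves each of the four arguments of $\Lambda$ by at most $M\,\mathbb E\|w(U)-\tilde w(U)\|_1$ in mean. It therefore suffices to prove the claim with a Lipschitz function in place of $w$.

By Lemma 3.3 and $\nu_i\le M\gamma$, up to a negligible error,

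$$D_{i,s}=\int\psi_\Delta(b_i\cdot a,\Delta\cdot a)\,\nu_i(da),\qquad\psi_\Delta(z,u)=\Lambda\big(p(\|m\|z+u,e'),\,p(\|m\|z,e)\big).$$

Now condition on $\mathcal H_i$. The density $f=d\nu_i/d\gamma$ is then fixed, because the learner does not see $Z$. The vector $\Delta$ is centered with covariance at most $C(i,0)$, and $e'=1-\|m+\Delta\|^2$ is a function of $\Delta$. Apply Lemma A.1, after rescaling $\psi$, with $\zeta(\Delta)=\operatorname{sign}\langle f,F_\Delta\rangle$. It gives

$$\mathbb E_\Delta|\langle f,F_\Delta\rangle|=\langle f,\mathbb E[\zeta F_\Delta]\rangle=O\big(\|C(i,0)\|^{1/4}\big).$$

So $D_{i,s}$ differs negligibly from $\mathbb E_{X,W}\,\Lambda(p(V+\|\Delta\|W,e'),p(V,e))$. By (5), both $e'-x$ and $\|\Delta\|^2-(e-x)$ are negligible. This proves the claim.

Finally, $p(V,e)$ is the average over $W$ of the first argument of $\Lambda$ in $D'_{i,s}$. Applying (10) twice gives $|D'_{i,s}-K(e,\rho(i);e')|\le2|\mathcal Y|\eta$. Divide (9) by $n$, let $n\to\infty$, and then let $\eta\downarrow0$. ∎

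### A.5 Proof of Lemma 3.5

We use the classical $L^1$ uniqueness argument for semiconcave solutions (see Lin and Tadmor, 2001). We include it because $K_\tau$ is only measurable in $\tau$ and need not be Lipschitz at $0$.

**Truncation.** Define $K^L_\tau$ by replacing $\kappa$ with $\min(\kappa,L)$ in Lemma 3.1(c). It is convex, nonincreasing and $L$-Lipschitz. Since $\kappa\le L$ for $r\ge1/(2L)$, Lemma 3.1(a) gives $0\le K_\tau-K_\tau^L\le\delta_L$, where $\delta_L\to0$ uniformly in $\tau$.

**Comparison.** Let $R_1,R_2$ be Lipschitz and concave in $\sigma$, with slopes in $[0,\frac12]$ and the same initial values. Suppose that almost everywhere

$$\partial_\tau R_1+K^L_\tau(2\partial_\sigma R_1)\le\partial_\tau R_2+K^L_\tau(2\partial_\sigma R_2).$$

We show that $R_1\le R_2$. Using monotone versions of all derivatives, set

$$\beta=-2\int_0^1(K^L_\tau)'\big(2u\,\partial_\sigma R_1+2(1-u)\,\partial_\sigma R_2\big)\,du.$$

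Then $0\le\beta\le2L$, and $\beta$ is nondecreasing in $\sigma$. The function $D=(R_1-R_2)_+$ satisfies $\partial_\tau D\le\beta\,\partial_\sigma D$ almost everywhere. With $\chi(\sigma)=\exp(-\sigma)$, integration by parts at fixed $\tau$ gives

$$\int_0^\infty\chi\beta\,\partial_\sigma D\,d\sigma=-\beta(0+)D(\tau,0)-\int_{(0,\infty)}\chi D\,d\beta+\int_0^\infty\chi\beta D\,d\sigma\le2L\int_0^\infty\chi D\,d\sigma.$$

Grönwall's inequality yields $D=0$.

**The Hopf solution.** Let

$$R^L(\tau,\sigma)=\min_{x\in[0,1]}\Big\{\frac{\sigma x}2+\Psi(x)-\int_0^\tau K_u^L(x)\,du\Big\}.$$

The minimum exists because $\Psi$ is lower semicontinuous and $\Psi(1)=0$. The function $R^L$ is Lipschitz and concave in $\sigma$. Since $\Psi(x)=\sup_\sigma\{R(0,\sigma)-\sigma x/2\}$, concave duality gives $R^L(0,\cdot)=R(0,\cdot)$.

For almost every $\tau$, the time integral has derivative $K^L_\tau(x)$ for all rational $x$, and hence for all $x$. Take such a $\tau$, a point $(\tau,\sigma)$ at which $R^L$ is differentiable, and a minimizer $x$. The expression in braces touches $R^L$ from above at that point. So $2\partial_\sigma R^L=x$ and $\partial_\tau R^L=-K^L_\tau(x)$.

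Thus $R^L$ solves the truncated equation almost everywhere, while $-\delta_L\le\partial_\tau R+K^L_\tau(2\partial_\sigma R)\le0$. Comparison gives $R^L-\delta_L\tau\le R\le R^L$. Let $L\to\infty$. ∎

### A.6 Proof of Theorem 3.6

**Lemma A.2.** *Let $f_n:[0,T]^k\to[0,1]$ satisfy $\iint_{z\le z'}(f_n(z')-f_n(z))_+\,dz\,dz'\to0$, where the order is coordinatewise. Then a subsequence converges in $L^1$ to a function that is nonincreasing in each coordinate.*

*Proof.* Pass to a weak limit $f$ in $L^2$. Fix $h>0$ and ignore a boundary layer of width $h$. Up to $o(1)$ in $L^1$, the value $f_n(z)$ lies between the averages of $f_n$ over $z+[0,h]^k$ and over $z-[0,h]^k$. These averages converge pointwise to the corresponding averages of $f$. The latter tend to $f$ in $L^1$ as $h\downarrow0$. So $f_n\to f$ in $L^1$.

It follows that $f(z')\le f(z)$ for almost every pair $z\le z'$. The local averages of $f$ are then nonincreasing, and their limit is a nonincreasing version of $f$. ∎

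**The events.** For each $T$, the following quantities tend to zero in mean:

- the double integral in Lemma 3.4;
- the integral in Lemma A.2, for each of $e^n(\cdot,\cdot)$, $e^n(0,\cdot)$ and $e^n(\cdot,0)$;
- $\int_0^T\int_0^T(e^n(\tau,\sigma)-e^n(\tau,0))_+\,d\sigma\,d\tau$;
- the $L^1[0,T]$ distance from $e^n(0,\cdot)$ to the profile, if there is one.

The second and third items follow from (3), (5) and regularity. Choose $T_n\to\infty$ slowly enough, and let $\Omega_n$ be the event that all these quantities are at most $1/T_n$ for $T=T_n$.

**The limit.** Fix outcomes in $\Omega_n$. By Lemma A.2, weak-$*$ compactness and a diagonal argument, there is a subsequence on which items 1–3 hold and $e^n(\tau,\sigma)\to\hat e(\tau,\sigma)$ in $L^1_{\rm loc}$ and almost everywhere. The function $\hat e$ is nonincreasing, and $\hat e(\tau,\sigma)\le e_\tau$ almost everywhere.

The densities of $\mathcal P_M$ form a convex, weakly compact subset of $L^2(\gamma)$, since they are a continuous linear image of the set of selection rules. By Mazur's lemma, membership in $\mathcal P_M$ passes to the limit for almost every $\tau$.

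Write $K_u=K(e_u,\rho_u;\cdot)$. By Lemma 3.1(a), the kernels $k$ in Lemma 3.4 converge strongly, while the densities converge weak-$*$. So for almost every $(\tau,\sigma)$,

$$\frac12\int_0^\sigma\hat e(\tau,v)\,dv=\frac12\int_0^\sigma\operatorname{mmse}(v)\,dv-\int_0^\tau K_u(\hat e(u,\sigma))\,du.\tag{11}$$

The left side is Lipschitz in $\sigma$, and the right side is Lipschitz in $\tau$. Their common value therefore has a Lipschitz version $R$. It satisfies the hypotheses of Lemma 3.5, and $R(\tau,0)=0$.

**The inequality.** Lemma 3.5 at $\sigma=0$ gives $\min_x(\Psi-A_\tau)(x)=0$. Hence $A_\tau\le\Psi$.

**The equality.** Let $x_\tau$ be the least zero of the lower semicontinuous function $\Psi-A_\tau$. Then $R(\tau,\sigma)\le\sigma x_\tau/2$. Any minimizer $x$ in Lemma 3.5 satisfies $R(\tau,\sigma)\ge\sigma x/2$ and $(\Psi-A_\tau)(x)\le\sigma/2$. As $\sigma\downarrow0$, the limit points of these minimizers are zeros of $\Psi-A_\tau$. Hence $2R(\tau,\sigma)/\sigma\to x_\tau$, and so $\hat e(\tau,0+)=x_\tau$ for almost every $\tau$.

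It remains to remove the side information. By (11), $\int_0^\tau K_u(\hat e(u,\sigma))\,du\le\sigma/2$. Letting $\sigma\downarrow0$ gives $K_u(\hat e(u,0+))=0$ for almost every $u$. Lemma 3.1(c,d) then forces $\hat e(u,0+)\ge e_u$. The reverse inequality was noted above. Thus $e_\tau=x_\tau$ almost everywhere, and changing the path on a null set gives (1) for all $\tau$. ∎

## Appendix B: Optimality Proofs

We first record two properties of trajectories. The zero set of $\Psi-A_\tau$ grows with $\tau$, so $e_\tau$ is nonincreasing. It is also right-continuous, because $\Psi-A_\tau$ is lower semicontinuous jointly in $(\tau,x)$.

Next, take two trajectories for the same potential, and suppose that $x=e^\circ_u<z=e_t$. Applying (1) to each gives

$$A_t(x)-A_t(z)\le\Psi(x)-\Psi(z)\le A^\circ_u(x)-A^\circ_u(z).\tag{12}$$

### B.1 Proof of Lemma 4.1

Fix $\varepsilon>0$. Suppose that $e_{u+\delta}>\max(e^\circ_u,\varepsilon)$ for some $u$, and let $u_0$ be the infimum of such times. Choose such a time $u\in[u_0,u_0+\eta]$, with $\eta$ to be fixed below. Put $x=e^\circ_u$ and $z=e_{u+\delta}$.

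For $v<u_0$ we have $\varepsilon<z\le e_{v+\delta}\le e^\circ_v$, so the hypothesis applies at almost all these times. On the initial interval $[0,\delta]$, Lemma 3.1(d) applies. Therefore

$$A_{u+\delta}(x)-A_{u+\delta}(z)\ge c\,\delta\,(z-x)+A^\circ_{u_0}(x)-A^\circ_{u_0}(z).$$

Each gain is convex with values in $[0,\log|\mathcal Y|]$, so $K(x)-K(z)\le(z-x)\log|\mathcal Y|/z$. Hence

$$A^\circ_u(x)-A^\circ_u(z)\le A^\circ_{u_0}(x)-A^\circ_{u_0}(z)+\eta\,(z-x)\log|\mathcal Y|/\varepsilon.$$

By (12), $c\,\delta\le\eta\log|\mathcal Y|/\varepsilon$. This is false for small $\eta$. Thus $e_{u+\delta}\le\max(e^\circ_u,\varepsilon)$ for all $u$, and we let $\varepsilon\downarrow0$. ∎

### B.2 Proof of Theorem 1.4

**Lower bound.** Take any sequence of strategies and any $\tau'>\tau$. Every limit trajectory has $e_u\ge e^*(\tau')$ on $[\tau,\tau']$. By Theorem 3.6, the average of $e^n(\cdot,0)$ over this interval is at least $e^*(\tau')-o(1)$, uniformly on $\Omega_n$. Since the risk is nonincreasing, $\liminf\mathrm{Risk}(\lfloor\tau n\rfloor)\ge e^*(\tau')$. Let $\tau'\downarrow\tau$.

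**Upper bound.** Fix $0<\delta<\tau/2$ and a trajectory $(e^\circ,\rho^\circ)$ with margin laws in $\mathcal P_M$. For each $u$, choose a selection rule that produces $\rho^\circ_u$. Taking the rule of least $L^2$ norm makes this choice measurable.

In round $t$, draw $u$ uniformly from $[t/n-\delta,(t+1)/n-\delta]$. If $u<0$, select the first candidate. Otherwise set

$$\lambda=\min\Big\{1,\sqrt{(1-e^\circ_u)/(1-e(t))}\Big\},$$

with $\lambda=0$ if $e^\circ_u=1$. Give each candidate $a$ the score $\lambda\,b_t\cdot a+\sqrt{1-\lambda^2}\,U$, with a fresh $U$ for each candidate. Apply the rule for $\rho^\circ_u$ to these scores, which are independent standard normals.

Given $u$, the selected margin has the law of $\lambda X^\circ+\sqrt{1-\lambda^2}\,W$, where $X^\circ\sim\rho^\circ_u$. This law is weakly continuous in $e(t)$. So in any limit trajectory, $\rho_{u+\delta}$ is given by the same formula with $e=e_{u+\delta}$ in place of $e(t)$. If $e\le e^\circ_u$, then

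$$\sqrt{1-e}\,\big(\lambda X^\circ+\sqrt{1-\lambda^2}\,W\big)=\sqrt{1-e^\circ_u}\,X^\circ+\sqrt{e^\circ_u-e}\,W.$$

The hypothesis of Lemma 4.1 therefore holds with equality. Every limit trajectory is at most $e^\circ_{\tau-2\delta}$ on $[\tau-\delta,\tau]$, and so $\limsup\mathrm{Risk}(\lfloor\tau n\rfloor)\le e^\circ_{\tau-2\delta}$. Take the infimum over trajectories and let $\delta\downarrow0$. ∎

### B.3 Proof of Theorem 1.5

**Small margins maximize $\kappa$.** For a noisy halfspace, put $z=v/\sqrt{r+\varsigma^2}$ and $\varphi=\Phi'$. Direct calculation gives

$$\frac1{J(v,r)}=(r+\varsigma^2)\left(\frac{\eta(1-\eta)}{(1-2\eta)^2\varphi(z)^2}+\frac{\Phi(z)\Phi(-z)}{\varphi(z)^2}\right).$$

The ratio $\Phi(z)/\varphi(z)=\int_0^\infty\exp(zu-u^2/2)\,du$ is log-convex. Both terms in the parentheses are therefore even and convex (compare Sampford, 1953). So $J(\cdot,r)$ is even and nonincreasing in $|v|$. Gaussian convolution preserves this property, so it also holds for $\psi(v)=\frac12\mathbb E\,J(v+\sqrt{e-r}\,W,r)$.

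Let $r\le e\le e^\circ$ and $\rho^\circ\in\mathcal P_M$. Then $\kappa(e^\circ,\rho^\circ;r)=\mathbb E\,\psi(V')$, where $V'=\sqrt{1-e^\circ}\,X^\circ+\sqrt{e^\circ-e}\,W$. Attaching an independent $W$ to each candidate shows that $V'$ is a selection among $M$ independent $\mathcal N(0,1-e)$ variables. Selecting the one of least absolute value maximizes $\psi$. Hence

$$\kappa(e,\rho_{\rm margin};r)\ge\kappa(e^\circ,\rho^\circ;r).\tag{13}$$

**Uniformity over priors.** Suppose the theorem fails along a sequence $n\to\infty$ of priors and strategies $S$. Run margin sampling and $S$ with the same $\theta$ and $B$, and with independent candidates and label noise. The two runs share the function $e^n(0,\cdot)$.

On the intersection of their events $\Omega_n$, any joint limit therefore consists of two trajectories for the same potential. By (13) and Lemma 4.1, $e^{\rm margin}_{u+\delta/2}\le e^S_u$ for all $u$. Average over $u\in[1,1+\delta/2]$, take expectations, and use the monotonicity of both risks. This gives

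$$\mathrm{Risk}_{\rm margin}(\lceil(1+\delta)n\rceil)\le\mathrm{Risk}_S(n)+o(1),$$

a contradiction. ∎

## Appendix C: Posterior Sampling Proofs

### C.1 Proof of Lemma 5.1

Write $\hat\kappa(e,r)=\kappa(e,\varrho(e);r)$. For $0\le x<z\le1$ with $z\ge\varepsilon$, define

$$G(e)=\frac1{z-x}\int_x^z\hat\kappa(\max(e,r),r)\,dr,\qquad e\in[\varepsilon,1].$$

We claim that $G$ is absolutely continuous and that, with constants independent of $x$ and $z$,

$$G(e)\ge c,\qquad|G'(e)|\le L/\sqrt{1-e}.\tag{14}$$

The first bound is Lemma 3.1(d). For the second, tameness implies that the law of $V=\sqrt{1-e}\,X$, with $X\sim\varrho(e)$, is Lipschitz in $\sqrt{1-e}$ in Wasserstein-1 distance. We split the integral at $\varepsilon/2$.

- For $r\ge\varepsilon/2$, Lemma 3.1(b) and the heat equation show that $\mathbb E\,J(v+\sqrt{e-r}\,W,r)$ is uniformly Lipschitz in $(v,e)$. So the integrand is uniformly Lipschitz in $\sqrt{1-e}$.
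- If $x<\varepsilon/2$, then $z-x\ge\varepsilon/2$. By (6), the integral over $[x,\varepsilon/2]$ equals $\mathbb E\,\psi(V+\sqrt{e-\varepsilon/2}\,W)$ for a function $\psi$ that is bounded by $\log|\mathcal Y|$ and does not depend on $e$. The Gaussian has variance at least $\varepsilon/2$, so this too is uniformly Lipschitz in $\sqrt{1-e}$.

This proves (14).

Now take two trajectories $e^1,e^2$ that follow $\varrho$ above $\varepsilon$. Fix $T$, and let $N_i(l)$ be the measure of $\{\tau\le T:e^i_\tau>l\}$. Suppose that $N_2(l)<t<N_1(l)$ for some $l\ge\varepsilon$. Put $x=e^2_{N_2(l)}$ and $z=e^1_t$. By right-continuity, $x\le l<z$.

For $e>l$ we have $K(e,\varrho(e);x)-K(e,\varrho(e);z)\le(z-x)G(e)$, with equality when $e\ge z$. So (12) gives

$$\int_0^tG(e^1_u)\,du\le\int_0^{N_2(l)}G(e^2_u)\,du.$$

Writing $G(e)=G(l)+\int_l^eG'$ and using Fubini's theorem,

$$(t-N_2(l))\,G(l)\le\int_l^1G'(e)\big(N_2(e)-\min(N_1(e),t)\big)\,de.$$

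Apply (14) and let $t\uparrow N_1(l)$. By symmetry, for all $l\ge\varepsilon$,

$$|N_1(l)-N_2(l)|\le\frac Lc\int_l^1\frac{|N_1(e)-N_2(e)|}{\sqrt{1-e}}\,de.$$

The weight is integrable, so Grönwall's inequality gives $N_1=N_2$ on $[\varepsilon,1]$. Since $T$ is arbitrary and trajectories are monotone and right-continuous, the lemma follows. ∎

### C.2 Proof of Theorem 5.2

Both parts use the following observation. Suppose the strategies are regular. Suppose also that, on rounds with $e(t)>\varepsilon$, the bounded-Lipschitz distance from $\rho(t)$ to $\varrho(e(t))$ tends to zero in expected time average. After shrinking $\Omega_n$, every limit trajectory then follows $\varrho$ above $\varepsilon$. If $\varrho$ is tame, Lemma 5.1 shows that $\max(e^n(\cdot,0),\varepsilon)$ converges in probability, in $L^1_{\rm loc}$, to a deterministic function. Monotonicity of the risk turns convergence of time averages into convergence at continuity points.

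**(a) Query by Committee.** Write $P_a=P^{t,0}_a(+1)$. The committee disagrees on $a$ with probability $2P_a(1-P_a)$, so

$$\frac{d\nu_t}{d\gamma}(a)=\frac{P_a(1-P_a)}{Q_t},\qquad Q_t=\int P_a(1-P_a)\,\gamma(da)\le\frac14.$$

For independent posterior samples $\theta',\theta''$,

$$2Q_t=\frac{\mathbb E\angle(\theta',\theta'')}\pi\ge\frac{\mathbb E\|\theta'-\theta''\|^2}{2\pi}=\frac{e(t)}\pi.$$

If $e(t)=0$, the target is known and the later queries are immaterial.

Modify QBC so that it samples passively on rounds with $e(t)\le\varepsilon$. The two versions agree until the first such round, and afterwards both errors are supermartingales started at a value at most $\varepsilon$. Their risks therefore differ by at most $\varepsilon$ at all times.

The modified strategy has density at most $\pi/(2\varepsilon)$. On its QBC rounds, (7) equals $Q_t^{-1}\int\|\beta_{+1}\|^2d\gamma$. On its passive rounds, (7) is at least $\int\|\beta_{+1}\|^2d\gamma$. By (8), $\sum_t\mathbb E\|C(t,0)\|_F^2\le c_{+1}^{-2}$. So the modified strategy is regular.

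Here $p_{+1}(v,e)=\Phi(v/\sqrt e)$. When $e(t)>\varepsilon$, Lemma 3.3 and the lower bound on $Q_t$ put $\rho(t)$ within $O(\omega(\|C(t,0)\|)/\varepsilon)$ of $\varrho(e(t))$ in total variation.

The rule is tame. Indeed, on $[\varepsilon,1]$ the parameter $\lambda$ is Lipschitz in $\sqrt{1-e}$, and the $\lambda$-derivative of $d\varrho/d\gamma$ is $O(1+|z|)$. Apply the observation above and let $\varepsilon\downarrow0$.

**(b) Thompson sampling.** This is an $M$-candidate strategy, so it is regular. Given the sample $\theta'$, the chosen arm is $X_{\max}\theta'$ plus an independent standard Gaussian orthogonal to $\theta'$. Its margin therefore has the law of $\alpha X_{\max}+\sqrt{1-\alpha^2}\,W$, with $\alpha=b_t\cdot\theta'$.

Given $\mathcal H_t$, the variable $\alpha$ has mean $\sqrt{1-e(t)}$ and variance at most $\|C(t,0)\|$. So the observation applies with the stated rule. That rule lies in $\mathcal P_M$, and coupling through the same $(X_{\max},W)$ shows that it is tame.

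The expected regret in round $t$ is $\mu(1)-\mathbb E\,\mu(\theta\cdot\theta')$. Given $\mathcal H_t$, the vectors $\theta$ and $\theta'$ are independent posterior samples. Hence $\theta\cdot\theta'$ has mean $1-e(t)$ and variance at most $2\|C(t,0)\|$. The function $\mu$ is continuous, because $w_1$ is bounded and continuous almost everywhere. Summing over rounds gives the formula. ∎

### C.3 Proof of Theorem 1.6

Take $n=d$. By symmetry, $\mathbb E[\theta\mid Z_{\sigma d}]$ is parallel to $Z_{\sigma d}$. Also $\theta\cdot Z_{\sigma d}/\|Z_{\sigma d}\|\to\sqrt{\sigma/(1+\sigma)}$ in probability. So the profile is $1/(1+\sigma)$, and $\Psi(x)=\frac12(\log\frac1x-1+x)$. Theorem 5.2(a) and the remark on test error in Section 3 give the limit $\epsilon(\tau)=\frac1\pi\arcsin\sqrt{\bar e_\tau}$.

Every trajectory satisfies $\Psi(e_\tau)\le\tau\log2$, and $\Psi(0+)=\infty$. So $\bar e_\tau>0$ for all $\tau$, and $\bar e$ satisfies (1) at all times. Moreover $\bar e_\tau\to0$. Otherwise, by Lemma 3.1(d), $A_\tau(x)$ would be unbounded for some $x>0$.

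Under $\varrho(e)$, the variable $\zeta=V/\sqrt e$ has density proportional to $\Phi(z)\Phi(-z)\exp(-z^2/(2\lambda^2))$. As $e\to0$, this converges in total variation to $\sqrt\pi\,\Phi(z)\Phi(-z)$. For $0<\alpha<1$, equation (6) reads

$$K(e,\varrho(e);\alpha e)=\mathbb E\Big[h_2(\Phi(\zeta))-h_2\Big(\Phi\Big(\frac{\zeta+\sqrt{1-\alpha}\,W}{\sqrt\alpha}\Big)\Big)\Big].$$

This has a limit $I(\alpha)$ as $e\to0$, and $I(\alpha)\to I_\infty$ as $\alpha\downarrow0$ by bounded convergence. Likewise, $K(e,\varrho(e);0)\to I_\infty$.

The equality in (1) gives

$$\Psi(\bar e_\tau)\le\int_0^\tau K(\bar e_u,\varrho(\bar e_u);0)\,du=(I_\infty+o(1))\,\tau.$$

The inequality in (1), together with $\bar e_\tau\le\bar e_u$, gives

$$\Psi(\alpha\bar e_\tau)\ge\int_0^\tau K(\bar e_u,\varrho(\bar e_u);\alpha\bar e_u)\,du=(I(\alpha)+o(1))\,\tau.$$

For fixed $\alpha$, both left sides equal $\log(1/\epsilon(\tau))+O(1)$. Divide by $\tau$, let $\tau\to\infty$, and then let $\alpha\downarrow0$. ∎
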